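# Consistent Group Selection with Spike and Slab Priors: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike and slab priors are widely used to choose among groups of covariates in high dimensional linear regression. For Gaussian errors with known variance, the main theorem of Yang and Narisetty (2020) asserts that the posterior probability of the true model tends to one under five conditions. We show that the statement is false as printed, and we give a short proof of it under three provisos. The true coefficients must not be too large for the slab, the active columns must have asymptotically full rank, and, when the exponent $\eta$ in the prior is at most one, a design eigenvalue must not be too small. Counterexamples show that none of the three can be deleted. All the original constants are kept, the true model and the group sizes may grow, and candidate models of every size are allowed. The proof divides the false models into two classes and bounds both by the same kind of random sum.

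**Keywords:** group selection, spike and slab priors, strong selection consistency, fractional moments.

## 1 Introduction

Covariates often enter a regression in groups, such as the indicators of a factor or the basis functions of an additive component. With $G$ groups, the linear model is

$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1.1}$$

where $X_g$ is a fixed $n\times m_g$ matrix. The aim is to find the groups with $\beta_g\ne0$. Yuan and Lin (2006) approached this problem by penalization, and Xu and Ghosh (2015) by spike and slab priors. A Bayesian procedure is called strongly selection consistent if the posterior probability of the true model tends to one (Johnson and Rossell, 2012). Narisetty and He (2014) studied this property for individual covariates, using priors that change with $n$. Yang and Narisetty (2020, Theorem 2.1) stated it for groups, with general designs and a growing true model.

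The difficulty is to add up the posterior odds of exponentially many false models. The closest argument to ours, that of Narisetty and He (2014), treats four classes of models (unrealistically large, overfitted, large and underfitted), each with its own high probability bound. Yang et al. (2016) treat moderate and large models separately. Rossell (2022) integrates tail bounds for individual Bayes factors and then sums by model size. Among frequentist results, Guo et al. (2020) and Zhang et al. (2026) use separation conditions similar to the one below, with sufficiently large constants. These results concern other priors or criteria. The only proof of the group theorem that we know of is in the supplement to Yang and Narisetty (2020). We have not been able to consult that supplement and make no claim about its individual steps.

In this paper, we give a proof whose only probabilistic tools are Markov's inequality and the moment generating function of a Gaussian quadratic form. There are no chi-square tail estimates or union bounds, and very large models need no separate probability bound. One fractional moment controls the noise in all models at once. The models that omit an active group, and those that strictly contain the true model, are each bounded by this noise sum times a vanishing factor.

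The theorem cannot be proved verbatim, because its conditions do not imply its conclusion. It fails even with one active covariate and a well conditioned design, since nothing bounds the true coefficients in terms of the slab variance. We therefore add three provisos, (C.1)–(C.3) below, on the coefficients, on the rank of the active columns, and on a design eigenvalue when $\eta\le1$. We prove that deleting any one of them makes the theorem false. The original conditions and their constants are not strengthened in any other way.

Several ingredients have precedents. The determinant comparison is a group version of the one in Lemma 4.1 of Narisetty and He (2014), expressed through the quantity $\bar\lambda$ of Yang and Narisetty (2020). Taking a fractional power of a sum of likelihood ratios is a familiar device in Bayesian asymptotics (Walker, 2004). Our geometric lemma is a relative of Jung's (1901) theorem, and its use follows the classical idea of testing against a convex hull (Le Cam, 1973).

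Section 2 gives the model and the results. Section 3 contains the counterexamples, and Section 4 concludes. The complete consistency proof follows as Supplementary Material and does not depend on Section 3.

## 2 Bayesian Group Selection

We work in the setting of Yang and Narisetty (2020). Each $X_g$ has full column rank, and every column has squared norm $n$. As in their theoretical analysis, $\sigma^2$ is held fixed, and we take it at its true value. Dividing $Y$ and $\beta$ by $\sigma$, we set $\sigma=1$ throughout.

### 2.1 Model

Independently over the groups, the prior is

$$Z_g\sim\text{Bernoulli}(q),\qquad \beta_g\mid Z_g\sim(1-Z_g)\,\delta_0+Z_g\,N(0,\tau^2I_{m_g}). \tag{2.1}$$

The hyperparameters, the design and the true coefficients may all depend on $n$.

**Model indices:** A model $k$ is a subset of $\{1,\dots,G\}$ with $|k|$ elements, and $Z$ is identified with $\{g:Z_g=1\}$. The true model is $t$. The symbol $\supset$ allows equality.

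**Model symbols:** The design matrix $X(k)$ has $p_k$ columns, rank $r_k$, column space $V_k$ and projection matrix $P(k)$. From now on $\beta$ denotes the true coefficient vector, and $\mu=X\beta\in V_t$ is the true mean. For matrices, $|\cdot|$ is the determinant and $\le$ is the positive semidefinite order.

**Rates:** Between sequences, $\sim$ means that the ratio has a finite positive limit.

### 2.2 Posterior Distribution of Z

Given $Z=k$, the marginal law of $Y$ is $N(0,\Sigma_k)$, where $\Sigma_k=I+\tau^2X(k)X(k)'$. Put $w=q/(1-q)$ and $\tilde R_k=Y'\Sigma_k^{-1}Y$. The posterior ratio is

$$\mathrm{PR}(k):=\frac{P(Z=k\mid Y)}{P(Z=t\mid Y)}=w^{|k|-|t|}\left(\frac{|\Sigma_t|}{|\Sigma_k|}\right)^{1/2}\exp\left\{\frac{\tilde R_t-\tilde R_k}{2}\right\}. \tag{2.2}$$

Strong selection consistency means that $\sum_{k\ne t}\mathrm{PR}(k)\to0$ in probability. We shall use the standard ridge regression relations

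$$y'\Sigma_k^{-1}y=\min_\alpha\left\{\|y-X(k)\alpha\|^2+\frac{\|\alpha\|^2}{\tau^2}\right\},\qquad I-P(k)\le\Sigma_k^{-1}\le I. \tag{2.3}$$

### 2.3 Theoretical Results

Let $\phi_{\min}$ and $\bar\phi$ denote the minimum and the geometric mean of the nonzero eigenvalues of a matrix. For a constant $K$, define

$$\lambda_{\min}=\min_{k\supset t,\ r_k\le(K+1)r_t}\phi_{\min}\!\left(\frac{X(k)'X(k)}n\right),\qquad
\bar\lambda=\min_{k\not\subset t}\bar\phi\!\left(\frac{X(k)'[I-P(k\cap t)]X(k)}n\right),$$

$$\Delta_1=\min_{g\in t}\|[I-P(t\setminus\{g\})]\mu\|^2,\qquad
\Delta_2=\min_{k\not\supset t,\ r_k\le Kr_t}\|[I-P(k)]\mu\|^2.$$

These definitions presuppose that there are both active and inactive groups, and that each matrix displayed has a nonzero eigenvalue. In particular, $r_k>r_t$ whenever $k\supsetneq t$. Taking $k$ to be a single inactive group shows that $\bar\lambda\le1$.

For a constant $\eta>0$, write

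$$H=(4+\eta)\log G-\eta\log\bar\lambda.$$

The conditions of Yang and Narisetty (2020) are the following.

**(A.1)** $G\to\infty$ and $\log G=o(n)$.

**(A.2)** $q\sim G^{-1}$.

**(A.3)** $n\tau^2\sim G^{2+\eta}\bar\lambda^{-\eta}$ and $n\tau^2\lambda_{\min}\to\infty$.

**(A.4)** $\Delta_1>(1+\epsilon_1)r_tH$ for some $\epsilon_1>0$.

**(A.5)** $\Delta_2>(1+\epsilon_2)r_tH$ for some $\epsilon_2>0$ and some $K>\max\{8/\eta+1,\ \eta/(\eta-1)\}$.

Since $\Delta_1\ge\Delta_2$, condition (A.4) follows from (A.5). Our three provisos are:

**(C.1)** On the coefficients: $b:=\|\beta\|^2/\tau^2=o(H)$.

**(C.2)** On the active columns: $p_t/r_t\to1$.

**(C.3)** On small exponents: either $\eta>1$, or $1/\bar\lambda=O(G^{4/K})$.

Condition (C.1) holds if $\|\beta\|$ is bounded and $\tau^2$ is bounded away from zero. Under (A.3) and (C.2), it also holds if the entries of $\beta$ are bounded and $G\ge n$. Condition (C.2) holds whenever $X(t)$ has full column rank, that is, whenever the coefficients of the true model are identifiable. Condition (C.3) imposes nothing for $\eta>1$, the range in which the bound $K>\eta/(\eta-1)$ in (A.5) has content.

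Conditions of this kind appear elsewhere. A relative of (C.1) is Condition (D2) in the arXiv version of Rossell (2022), and a relative of (C.3) is Condition 4.5 of Narisetty and He (2014).

**Theorem 2.1.** *Let the data follow (1.1) with known variance, and use the prior (2.1). If (A.1)–(A.5) and (C.1)–(C.3) hold, then*

$$P(Z=t\mid Y)\xrightarrow{P}1.$$

**Proposition 2.2.** *Theorem 2.1 becomes false if any one of (C.1)–(C.3) is deleted. It also becomes false if $o(H)$ is replaced by $O(H)$ in (C.1).*

Theorem 2.1 is proved in the Supplementary Material, and Proposition 2.2 in the next section.

## 3 Counterexamples under Specific Designs

Let $e_1,e_2,\dots$ be orthogonal vectors of squared norm $n$. Write $N=n\tau^2$, and for $j\ge2$ let

$$f_j=(1-1/N)^{1/2}e_1+N^{-1/2}e_j.$$

We take $q=1/G$ and, unless stated otherwise, $G=\lfloor n/2\rfloor$. Each example specifies the first few groups. Every remaining group is inactive and consists of a single $e_j$ used nowhere else.

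In all the examples, $N$ is a positive power of $G$, $r_t\le3$, $H=O(\log G)$ and $\Delta_2\ge N$. These facts give (A.4) and (A.5) for large $n$, while (A.1) and (A.2) are immediate.

### 3.1 Large Coefficients

Take $\eta=2$, $K=6$, $N=G^4$, $t=\{1\}$ and $k=\{1,2\}$, and put $A=\Sigma_t^{-1}-\Sigma_k^{-1}$. Both designs below satisfy (C.2) and (C.3). In both, $|\Sigma_k|/|\Sigma_t|\le1+2N$, and $A$ has rank at most two with $0\le A\le I$. Hence (2.2) gives

$$2\log\mathrm{PR}(k)\ge-H-O(1)+\big\{(\mu'A\mu)^{1/2}+O_P(1)\big\}^2.$$

Thus $P(Z=t\mid Y)\to0$ in probability as soon as $\liminf\mu'A\mu/H>1$.

First let $X_1=e_1$, $X_2=(e_1+e_2)/\sqrt2$ and $n\beta_1^2\ge N^3$. Then $\bar\lambda=1/2$, $\lambda_{\min}=1-1/\sqrt2$ and $\Delta_2=n\beta_1^2/2$, so (A.1)–(A.5) hold. By the Sherman–Morrison formula,

$$\mu'A\mu=\frac{\tau^2(X_2'\Sigma_t^{-1}\mu)^2}{1+\tau^2X_2'\Sigma_t^{-1}X_2}\ge\frac{Nn\beta_1^2}{2(1+N)^3}\ge\frac N{16},$$

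and consistency fails. The same calculation applies to the fixed coefficient $\beta_1=1$ if $G=\lfloor\log n\rfloor$.

Next let $X_1=(e_1,e_2)$, $X_2=(e_1,e_3)$ and $\mu=2\tau\sqrt H\,(e_1+e_2)$. Then $\bar\lambda=\lambda_{\min}=1$, $\Delta_2=4NH$ and $b=8H$. Here

$$\mu'A\mu=4NH\left(\frac1{1+N}-\frac1{1+2N}\right)=(2+o(1))H.$$

So $b=O(H)$ is not sufficient.

### 3.2 Linearly Dependent Active Columns

This example and the next use the following observation. Suppose that a model $k\ne t$ and a nonrandom vector $\alpha$ satisfy

$$|k|=|t|,\qquad |\Sigma_k|=O(|\Sigma_t|),\qquad \|\mu-X(k)\alpha\|+\|\alpha\|/\tau=O(1). \tag{3.1}$$

By (2.3), $\tilde R_k\le\|\epsilon\|^2+O_P(1)$ and $\tilde R_t\ge\|\epsilon\|^2-\|P(t)\epsilon\|^2$. As $r_t$ is bounded, $1/\mathrm{PR}(k)=O_P(1)$, which rules out consistency.

Take $\eta=40$, $K=5/4$, $N=G^{42}$ and

$$X_1=(e_1,f_2),\quad X_2=(e_2,e_3),\quad X_3=(e_3,e_4),\qquad \beta_1=(\tau,0)',\quad\beta_2=(0,\tau)',$$

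with $t=\{1,2\}$. Then $\mu=\tau(e_1+e_3)$, $b=2$, $p_t=4$ and $r_t=3$.

Every $V_k$ is spanned by some of the $e_j$, and the inactive columns are distinct $e_j$, so $\bar\lambda=1$. For $k\supset t$, every $e_j$ in $V_k$ is a column of $X(k)$, so $\lambda_{\min}\ge1$.

A model without group 1 is orthogonal to $e_1$. A model with group 1, without group 2 and of rank at most $Kr_t<4$ cannot contain group 3, so it is orthogonal to $e_3$. Hence $\Delta_2\ge N$, and every condition except (C.2) holds.

For $k=\{1,3\}$ we have $|\Sigma_k|=(1+3N)(1+N)^2$, while $|\Sigma_t|\ge(1+N)^3$. Also $\mu=X(k)\alpha$ with $\alpha=(\tau,0,\tau,0)'$. Thus (3.1) holds.

### 3.3 A Small Exponent with Nearly Collinear Columns

Take $\eta=1/2$, $K=18$, $N=G^5$ and

$$X_1=e_1,\qquad X_2=(f_2,\dots,f_{21}),\qquad t=\{1\},\qquad\beta_1=\tau.$$

We have $X_2'X_2/n=(1-1/N)J+I/N$, where $J$ is the matrix of ones. Projecting out $e_1$ leaves $I/N$. Therefore $\bar\lambda=1/N$, and $N=G^{2+\eta}\bar\lambda^{-\eta}$.

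Any model containing group 2 has rank at least $20>(K+1)r_t$, so $\lambda_{\min}=1$ and $\Delta_2=N$. Every condition except (C.3) holds.

For $k=\{2\}$ we have $|\Sigma_k|=2^{19}(20N-18)$, $|\Sigma_t|=1+N$ and $\|\mu-\tau f_2\|^2\le2$. Again (3.1) holds, which completes the proof of Proposition 2.2. ∎

## 4 Conclusion

Once (C.1)–(C.3) are added, the consistency theorem of Yang and Narisetty (2020) holds with its original constants, and it follows from a determinant comparison, a fractional moment and a nearest point argument. None of the added conditions can be deleted. We do not claim that they are necessary for each individual sequence of designs, or that the exponent $4/K$ in (C.3) is optimal. The proof uses neither (A.4) nor $\log G=o(n)$, and it uses $\lambda_{\min}$ only through the true model.

## Supplementary Material

All inequalities below are meant for sufficiently large $n$, with a threshold that does not depend on the model $k$. Put $L=n\tau^2\bar\lambda$.

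### S.1 Three Lemmas

**Lemma S.1.** *For every $k$,*
$$|\Sigma_t|/|\Sigma_k|\le(1+n\tau^2)^{p_t}L^{-r_k}.$$
*For $k\supset t$, we also have $|\Sigma_t|/|\Sigma_k|\le L^{-(r_k-r_t)}$.*

*Proof.* Let $s=k\cap t$ and $W=X(k\setminus t)$. The matrix $W'[I-P(s)]W$ has rank $r_k-r_s$, and it has the same nonzero eigenvalues as $X(k)'[I-P(s)]X(k)$. By (2.3) and the definition of $\bar\lambda$,

$$|\Sigma_k|/|\Sigma_s|=|I+\tau^2W'\Sigma_s^{-1}W|\ge|I+\tau^2W'[I-P(s)]W|\ge L^{r_k-r_s}.$$

This proves the second claim. Now apply the same determinant identity with $W=X(t\setminus s)$. Using $\Sigma_s^{-1}\le I$, Hadamard's inequality, $p_s\ge r_s$ and $L\le n\tau^2$, we get

$$|\Sigma_t|/|\Sigma_s|\le(1+n\tau^2)^{p_t-p_s}\le(1+n\tau^2)^{p_t}L^{-r_s}.$$

Dividing the two bounds proves the first claim. ∎

**Lemma S.2.** *Fix $\delta>0$. For each $n$, let $U$ be a nonrandom subspace of $\mathbb R^n$, with projection $P_U$. Let $\Pi_k$ be the projection onto $(I-P_U)V_k$, let $d_k$ be its rank, and put $\chi_k=\|\Pi_k\epsilon\|^2$. If $G\to\infty$ and $w=O(1/G)$, then*

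$$T(U):=\sum_k w^{|k|}G^{-(1+\delta)d_k}e^{\chi_k}=O_P(1).$$

*Proof.* Go through the groups of $k$ in order, keeping only those that increase the rank modulo $U$. This gives $s\subset k$ with $\Pi_s=\Pi_k$ and $|s|\le d_s$. Since $\sum_{k\supset s}w^{|k|}\le w^{|s|}(1+w)^G$, we have $T(U)\le(1+w)^GT_0$, where $T_0$ is the same sum restricted to the models $s$ with $|s|\le d_s$. The factor $(1+w)^G$ is bounded.

Fix $\nu$ with $1/(2+\delta)<\nu<1/2$, and put $z=G^{-\nu(1+\delta)}(1-2\nu)^{-1/2}\le1$. The function $x\mapsto x^\nu$ is subadditive, and $Ee^{\nu\chi_s}=(1-2\nu)^{-d_s/2}$. Hence

$$ET_0^\nu\le\sum_{s:\,|s|\le d_s}w^{\nu|s|}z^{d_s}\le\sum_s(w^\nu z)^{|s|}=(1+w^\nu z)^G\to1,$$

because $Gw^\nu z=O(G^{1-\nu(2+\delta)})\to0$. Markov's inequality finishes the proof. ∎

**Lemma S.3.** *Let $\Delta>0$, and let $\mathcal V\subset\mathbb R^n$ satisfy $\|(v+\tilde v)/2\|^2\ge\Delta$ for all $v,\tilde v\in\mathcal V$. Then there is a unit vector $u$ such that*
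$$\|v\|^2+(u'v)^2\ge2\Delta\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Only the vectors with $\|v\|^2<2\Delta$ matter, and we may assume there is at least one. For these, put $a_v=(2\Delta-\|v\|^2)^{1/2}$. The hypothesis says that

$$2v'\tilde v\ge a_v^2+a_{\tilde v}^2\ge2a_va_{\tilde v}.$$

So any two of the vectors $v/a_v$, equal or not, have inner product at least one. The same is then true in their closed convex hull. The point $x_0$ of this hull nearest the origin therefore has $\|x_0\|\ge1$, and it satisfies $x_0'x\ge\|x_0\|^2$ for every $x$ in the hull. With $u=x_0/\|x_0\|$, we obtain $u'v\ge a_v$. ∎

### S.2 Proof of Theorem 2.1

**Constants.** By (A.3), $H=\log(G^2n\tau^2)+O(1)$ and

$$K\log(L/G^2)-H=(K\eta-4-\eta)\log G+\{K(\eta-1)-\eta\}\log(1/\bar\lambda)+O(1).$$

By (A.5), the first coefficient exceeds $4$, and the second is positive if $\eta>1$. If $\eta\le1$, the second coefficient is at least $-K$, and (C.3) gives $K\log(1/\bar\lambda)\le4\log G+O(1)$. In either case the right side is at least a fixed positive multiple of $H$.

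Since $\log G\le H$, we can therefore fix $\delta\in(0,\epsilon_2)$ so small that, with

$$\Delta=(1+\delta)r_tH,\qquad\gamma=\frac{\Delta}{Kr_t}=\frac{(1+\delta)H}K,$$

we have

$$\Delta_2\ge\Delta,\qquad L^{-1/2}\le G^{-(1+\delta)}e^{-\gamma/2}. \tag{S.1}$$

**Models that omit an active group.** For $g\in t$, let $\mathcal V_g$ be the union of the sets $\mu+V_k$ over all $k$ with $g\notin k$ and $r_k\le Kr_t/2$. The union of two such models still omits $g$ and has rank at most $Kr_t$. So the midpoint of any two points of $\mathcal V_g$ has squared norm at least $\Delta_2\ge\Delta$.

Let $u_g$ be the unit vector that Lemma S.3 provides for $\mathcal V_g$, and use the notation of Lemma S.2 with

$$U=\operatorname{span}\big(\{\mu\}\cup\{u_g:g\in t\}\big).$$

This subspace is nonrandom, and $\dim U\le p_t+1=O(r_t)$.

Let $k\not\supset t$ and $v\in\mu+V_k$. Write $v_1=P_Uv$ and $v_2=v-v_1$. Then

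$$\|v_1\|^2+\tfrac12\|v_2\|^2=\tfrac12\big(\|v\|^2+\|v_1\|^2\big)\ge\Delta-\gamma r_k. \tag{S.2}$$

Indeed, the left side is at least $\Delta$ if $r_k\le Kr_t/2$, by the choice of $u_g$ for any $g\in t\setminus k$. It is at least $\Delta/2$ if $r_k\le Kr_t$, by (S.1), and it is always nonnegative. Since $\gamma Kr_t=\Delta$, these three bounds give (S.2).

Because $\mu\in U$, the vector $v_2$ lies in the range of $\Pi_k$. With $\theta=H^{-1/2}<1$, we thus have

$$2v_1'\epsilon\ge-\theta\|v_1\|^2-\theta^{-1}\|P_U\epsilon\|^2,\qquad 2v_2'\epsilon\ge-\tfrac12\|v_2\|^2-2\chi_k.$$

Adding $\|v\|^2$ to the sum of these inequalities and using (S.2) gives

$$\|v+\epsilon\|^2-\|\epsilon\|^2\ge\Delta-\gamma r_k-2\chi_k-\mathcal E,$$

where $\mathcal E=\theta\Delta+\theta^{-1}\|P_U\epsilon\|^2=O_P(r_t\sqrt H)$ depends on neither $k$ nor $v$.

By (2.3), $\tilde R_k\ge\min_{v\in\mu+V_k}\|v+\epsilon\|^2$ and $\tilde R_t\le\|\epsilon\|^2+b$. Therefore

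$$\tilde R_t-\tilde R_k\le b+\mathcal E-\Delta+\gamma r_k+2\chi_k.$$

Insert this bound and Lemma S.1 in (2.2). By (S.1) and $r_k\ge d_k$, we have $(e^\gamma/L)^{r_k/2}\le G^{-(1+\delta)d_k}$, so

$$\sum_{k\not\supset t}\mathrm{PR}(k)\le w^{-|t|}(1+n\tau^2)^{p_t/2}\,e^{(b+\mathcal E-\Delta)/2}\,T(U).$$

Since $|t|\le p_t$, conditions (A.2) and (A.3) give $w^{-|t|}(1+n\tau^2)^{p_t/2}\le\exp\{p_t(H+O(1))/2\}$. By (C.1), (C.2) and Lemma S.2,

$$\sum_{k\not\supset t}\mathrm{PR}(k)\le\exp\{-(\delta/2+o_P(1))\,r_tH\}\,T(U)\xrightarrow{P}0. \tag{S.3}$$

**Models that strictly contain the true model.** Now use the notation of Lemma S.2 with $U=V_t$. For $k\supsetneq t$,

$$\Pi_k=\Pi_{k\setminus t}=P(k)-P(t),\qquad d_k=r_k-r_t\ge1.$$

Split the noise into the independent parts $\xi=P(t)\epsilon$ and $\zeta=\epsilon-\xi$. Each $\chi_k=\|P(k)\zeta\|^2$ is a function of $\zeta$ alone.

Let $A=\Sigma_t^{-1}-\Sigma_k^{-1}\ge0$. By (2.3), $A\le P(k)$ and $\mu'A\mu\le\mu'\Sigma_t^{-1}\mu\le b$. As $Y=\zeta+\mu+\xi$, it follows that

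$$\tfrac12(\tilde R_t-\tilde R_k)=\tfrac12Y'AY\le\zeta'A\zeta+2\mu'A\mu+2\xi'A\xi\le\chi_k+2b+2\xi'A\xi. \tag{S.4}$$

We integrate out $\xi$. Put $\rho=(n\tau^2\lambda_{\min})^{-1}$, so that $\rho\to0$ and $P(t)\le\rho\Sigma_t$. The matrix $M=A^{1/2}\Sigma_tA^{1/2}$ has the same eigenvalues as

$$\Sigma_t^{1/2}A\Sigma_t^{1/2}=I-\Sigma_t^{1/2}\Sigma_k^{-1}\Sigma_t^{1/2}.$$

These lie in $[0,1)$, and $|I-M|=|\Sigma_t|/|\Sigma_k|$. For $4\rho\le1$, Bernoulli's inequality gives $1-4\rho x\ge(1-x)^{4\rho}$ on $[0,1)$. Hence

$$Ee^{2\xi'A\xi}=|I-4A^{1/2}P(t)A^{1/2}|^{-1/2}\le|I-4\rho M|^{-1/2}\le\big(|\Sigma_t|/|\Sigma_k|\big)^{-2\rho}.$$

Together with (2.2), (S.4) and Lemma S.1, this yields

$$E\{\mathrm{PR}(k)\mid\zeta\}\le e^{2b}\,w^{|k\setminus t|}L^{-(1/2-2\rho)d_k}e^{\chi_k}.$$

Since $\rho\log L=o(H)$ and $\gamma$ is a fixed multiple of $H$, (S.1) gives $L^{-(1/2-2\rho)}\le G^{-(1+\delta)}e^{-\gamma/4}$. Summing over $k$, and using $d_k\ge1$, (C.1) and Lemma S.2, we obtain

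$$E\Big\{\sum_{k\supsetneq t}\mathrm{PR}(k)\,\Big|\,\zeta\Big\}\le e^{2b-\gamma/4}\,T(V_t)\xrightarrow{P}0.$$

For any random variable $S\ge0$ and any $x>0$, Markov's inequality gives $P(S>x)\le E\min\{1,E(S\mid\zeta)/x\}$. By bounded convergence, $\sum_{k\supsetneq t}\mathrm{PR}(k)\to0$ in probability. With (S.3), this proves Theorem 2.1. ∎

**Remark.** Lemma S.3 serves only to retain the constant $1+\epsilon_2$ in (A.5). With $2+\epsilon_2$ in its place, we could arrange $\Delta_2\ge2\Delta$, and (S.2) would be immediate for $U=\operatorname{span}\{\mu\}$.
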